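# On the Price of Anonymity in Networks with Community Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is released to an analyst who wants to learn its communities, while an adversary holds a correlated network in which the users are named. We ask: "How much information about the communities must a release give up if almost all users are to remain anonymous?" We answer this for arbitrary release mechanisms, in the general Stochastic Block Model with average degree of order $t$, where $1\ll t\le \log n$. Protecting community $i$ costs $ne^{-(\Delta_i+o(1))t}+o(1)$ nats, where $\Delta_i$ is an explicit sum of two Kullback–Leibler divergences.

At logarithmic degree this gives a sharp threshold. If $\Delta_i>1$, a polynomial-time release loses $o(1)$ nats and hides almost all members of the community, even from an adversary who knows the whole network. If $\Delta_i<1$, every release that loses $o(1)$ nats allows almost all of them to be identified. For the planted partition model, this threshold lies at least a factor of 8 below the exact recovery threshold. It also decides whether an anonymous synthetic graph can have asymptotically the same joint law with the communities as the real graph.

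## 1 Introduction

Network operators often share their graphs after replacing names by random pseudonyms. An adversary who knows a second network on the same users can undo this step by aligning the two graphs [16, 17]. The operator must therefore alter the data, at some cost to the analysis for which it was shared.

Cullina, Singhal, Kiyavash and Mittal [6] proposed community detection as a test case for this trade-off. They showed that an edge-subsampled block model can allow exact community recovery while preventing exact deanonymization. They left open the case of partial deanonymization, and the existence of a safe region under weaker forms of recovery. The distinction matters: throughout their safe region, all but $o(n)$ users can still be identified (see [10, 20] or Lemma 4 below).

Protecting most users thus requires a different mechanism. When exact community recovery is possible, the operator can simply publish the recovered labels. Otherwise the graph determines a nontrivial posterior distribution on the labels, and it is not clear how much of that distribution can be conveyed without revealing the graph.

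**Contributions.** We determine how much can be conveyed, with no restriction on the form of the release.

- We prove a converse for all mechanisms. If a release loses at most $ne^{-\gamma t}$ nats, where $\gamma t\le\log n$, then every community with $\Delta_i<\gamma$ can be almost completely deanonymized from $o(n)$ random seeds. No seeds are needed when the loss tends to zero (Theorem 1).
- We give a matching polynomial-time mechanism. Within the same budget, it leaves $(1-o(1))\log_2 n$ bits of uncertainty about almost every user of every community with $\Delta_i>\gamma$ (Theorem 2).
- For the planted partition model in the parameters of [6], anonymity without loss has the sharp threshold
$$2s_2(a-b)\log(a/b)=C. \tag{1}$$
It does not depend on the fraction $s_1\in(0,1]$ of edges known to the adversary (Corollary 2).
- The threshold (1) persists under a weaker utility requirement: that the release be a graph with the correct joint law with the communities (Theorem 3).

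The exponent has a simple origin. Once each vertex reports how many neighbors it has in each estimated community, an edge affects the posterior only through the event that *both* its endpoints are misclassified. For a typical edge between communities $i$ and $j$, the relevant event has posterior probability about $e^{-\Delta_{ij}t}$. The main work is to show that no encoding can preserve these small effects without disclosing the edges.

Section 2 defines the block model and the exponents, and Section 3 reviews earlier work. Section 4 formalizes releases and attacks. Section 5 proves the converse and the achievability result, and Section 6 compares them with community recovery. Section 7 treats synthetic graphs, and Section 8 concludes.

## 2 The Stochastic Block Model

Fix $C\ge2$, a positive probability vector $\rho$ on $[C]$, and a symmetric $C\times C$ matrix $Q$ with positive entries and distinct rows. Let $t=t_n\to\infty$ with $t\le\log n$. In $SBM(n,\rho,Q)$, the labels $\sigma_v$ are independent with law $\rho$. Given the labels, edges are independent, with probability $p_{ij}=Q_{ij}t/n$ between communities $i$ and $j$.

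Put $\lambda_{ik}=\rho_kQ_{ik}$ and $\lambda_i=(\lambda_{ik})_k$. Define
$$D(i,i')=\sum_k\Big(\lambda_{ik}\log\frac{\lambda_{ik}}{\lambda_{i'k}}-\lambda_{ik}+\lambda_{i'k}\Big),\qquad \theta(i,i';j,j')=\frac{Q_{ij}Q_{i'j'}}{Q_{i'j}Q_{ij'}}.$$
The quantity $D(i,i')$ is the Kullback–Leibler divergence between Poisson vectors with means $\lambda_i$ and $\lambda_{i'}$, so it is positive for $i\neq i'$. Our exponents are
$$\Delta_{ij}=\min\{D(i,i')+D(j,j'):\ \theta(i,i';j,j')\ne1\},\qquad \Delta_i=\min_j\Delta_{ij},$$
with $\min\emptyset=\infty$. Note that $\theta\ne1$ forces $i'\ne i$ and $j'\ne j$.

The *planted partition model* has $t=\log n$, uniform $\rho$, $Q_{ii}=s_2a$, and $Q_{ij}=s_2b$ for $i\ne j$. Here $a>b>0$, and $s_2$ is the sampling probability of Section 4.2. All $D(i,i')$ with $i\ne i'$ then equal
$$D=\frac{s_2(a-b)}{C}\log\frac ab,$$
and all $\Delta_{ij}$ equal $2D$.

**Remarks.** We use independent labels, whereas [6] fixes equal community sizes. The parameters are known to all parties.

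## 3 Related Work

### 3.1 Network De-anonymization

The correlated graph model is due to Pedarsani and Grossglauser [17]. Exact matching thresholds were found by Cullina and Kiyavash [4] for Erdős–Rényi graphs, and by Rácz and Sridhar [18] for two-community block models. Almost exact and partial matching are studied in [5, 7, 8, 9, 10, 22]. Vassaux [20] recently obtained the partial matching threshold for sparse block models.

In these works the published graph is a random subsample of the underlying one. They do not address what a mechanism of the operator's choosing can achieve. Our Lemma 4 is a version of the union bound over permutations used throughout this literature.

### 3.2 Release Mechanisms

Proposed mechanisms include random-walk rewiring [15] and regeneration from community-level degree data [23]. Wu, Bi and Li [21] regenerate the network from perturbed latent positions. They prove that motif densities are preserved, and they evaluate re-identification empirically. Our mechanism also replaces edges by degree data, but it retains the edges of atypical vertices. Differentially private community detection [11, 19] concerns a different privacy notion, and measures utility by the accuracy of one estimated partition.

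Measuring utility by mutual information follows the privacy funnel [14]. Our total variation criteria are forms of Le Cam's approximate sufficiency [13]. We know of no earlier sharp trade-off between community information and re-identification that covers all mechanisms.

## 4 System Model

### 4.1 Preliminaries

Graphs have vertex set $[n]$ and are identified with their edge sets. "With high probability" (w.h.p.) means with probability $1-o(1)$. Throughout, $\eta>0$ is a sufficiently small constant and $n$ is large. The letter $K$ denotes constants that may change from line to line. Neither $K$ nor the constant in $O(\eta t)$ depends on $\eta$.

A *symmetry* is a permutation of $[C]$ preserving $\rho$ and $Q$. Symmetries form a group $\Sigma$, which acts on labelings $x\in[C]^n$ and preserves the exponents. A labeling is *balanced* if each class $k$ has size within $\eta n$ of $\rho_kn$.

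The *profile* $d_v(x,g)=(d_{vk}(x,g))_k$ counts the neighbors of $v$ in the graph $g$ that have each label. The vertex $v$ is *regular* for $(x,g)$ if $\|d_v(x,g)-t\lambda_{x_v}\|_\infty\le\eta t$. Regular vertices have degree at most $Kt$. For $S\subseteq[n]$, let $\partial_gS$ be the set of vertices with more than $\eta t/2$ neighbors in $S$.

Write $w_{ij}=\log\frac{p_{ij}}{1-p_{ij}}=\log\frac{Q_{ij}t}{n}+O(t/n)$. The log-probability of the pair $(x,g)$ is
$$F_g(x)=\sum_v\log\rho_{x_v}+\sum_{u<v}\log(1-p_{x_ux_v})+\sum_{uv\in g}w_{x_ux_v},$$
and the posterior is $\mu_g\propto e^{F_g}$. Suppose the class sizes are within $3\eta n$ of their means and the profile of $v$ is within $2\eta t$ of $t\lambda_i$. Then changing the label of $v$ from $i$ to $i'$ changes $F_g$ by
$$t\sum_k\Big(\lambda_{ik}\log\frac{Q_{i'k}}{Q_{ik}}-\lambda_{i'k}+\lambda_{ik}\Big)+O(\eta t)=-D(i,i')t+O(\eta t). \tag{2}$$

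### 4.2 Generative Model and Releases

Fix $s_1,s_2\in(0,1]$. As in [6], the *auxiliary* graph $G_1$ and the *sensitive* graph $G$ are obtained by keeping the edges of a parent graph independently, with probabilities $s_1$ and $s_2$. The parent is $SBM(n,\rho,Q/s_2)$, so that $G\sim SBM(n,\rho,Q)$. An independent uniform permutation $\pi$ assigns pseudonyms. We write $(\sigma^\pi,G^\pi)$ for the labels and the sensitive graph indexed by pseudonyms.

A *release* is any discrete random variable $Y$ computed from $G$, $\pi$ and private randomness. The pair $(\sigma^\pi,G^\pi)$ has the law of $(\sigma,G)$ and is independent of $\pi$. Hence $\sigma^\pi\to G^\pi\to Y$ is a Markov chain.

Let $\nu_Y$ be the law of $\sigma^\pi$ given $Y$. We measure the damage to the analyst by
$$\mathcal L(Y)=I(\sigma^\pi;G^\pi)-I(\sigma^\pi;Y)=\mathbb E\log\frac{\mu_{G^\pi}(\sigma^\pi)}{\nu_Y(\sigma^\pi)},\qquad \delta(Y)=\mathbb E\,\|\mu_{G^\pi}-\nu_Y\|_{TV}.$$
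Pinsker's inequality gives $\delta\le\sqrt{\mathcal L/2}$. A release is *lossless* if $\delta(Y)\to0$.

If the analyst draws a graph $H$ from the law of $G^\pi$ given $Y$, then
$$\|\mathrm{Law}(\sigma^\pi,H)-\mathrm{Law}(\sigma^\pi,G^\pi)\|_{TV}\le\delta(Y). \tag{3}$$
Indeed, after adjoining $Y$ the two laws are $\mathbb P[Y=y,G^\pi=g]\,\nu_y(x)$ and $\mathbb P[Y=y,G^\pi=g]\,\mu_g(x)$. A lossless release is therefore asymptotically as good as the raw graph for every inference about the communities with bounded loss function.

### 4.3 Attack Model

An *attack* knows the mechanism and computes an estimate $\hat\pi$ from $G_1$ and $Y$. An attack *with $m$ seeds* also receives the pseudonyms of $m$ uniformly random users. An attack *exposes* a set of users if $\hat\pi(v)=\pi(v)$ for all but $o(n)$ of them.

Our privacy guarantee holds against a stronger adversary. This adversary receives $Y$, $G_1$, $G$, $\sigma$, $\sigma^\pi$, and the pseudonyms of any $o(n)$ users selected without knowledge of $\pi$. A user is *hidden* if, given all this, the user's pseudonym is uniform on a set of at least $n/t^{C+1}$ values.

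## 5 Conditions for Anonymity

Both directions use a reference labeling $\tau$. Given $\tau$ and a constant $M\ge1$, put $S(x)=\{v:x_v\ne\tau_v\}$ and
$$\mathcal X(\tau,g)=\{x:\ |S(x)|\le\eta n,\ |\partial_gS(x)|\le ne^{-Mt}\}.$$
The first lemma uses the standard scheme of spectral clustering followed by local refinement [1, 3]. We include a proof because we need a specific form of the error bound.

**Lemma 1.** *There are a constant $c\in(0,1/2)$ and a polynomial-time algorithm $g\mapsto\tau(g)$ such that, for $\tau=\tau(G)$ and a suitable random symmetry $\phi$, the following hold.*

*(a) With probability at least $1-e^{-Mt}$, $\tau$ is balanced and $\phi\sigma\in\mathcal X(\tau,G)$.*

*(b) Let $U$ consist of $S(\phi\sigma)$ and the vertices that are irregular for $(\sigma,G)$ or for $(\tau,G)$. W.h.p., at most $ne^{-ct}$ edges meet $U$, and at most $ne^{-ct}$ vertices are within distance two of $U$.*

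*Proof.* Condition on $\sigma$. We may assume that its class sizes are within $n^{2/3}$ of their means, since this fails with probability $n^{-\omega(1)}$.

*Atypical vertices.* Let $A=\{v:\|d_v(\sigma,G)-t\lambda_{\sigma_v}\|_\infty>\eta t/2\}$. For a fixed integer $r$, let $B$ be the set of vertices with at least $r$ neighbors in $A$. Given the edges among any $r+1$ vertices, their profiles are independent. By the Chernoff bound, each then lies in $A$ with probability at most $e^{-2c_0t}$, where $c_0\in(0,1/2)$ does not depend on $r$. Thus
$$\mathbb E\binom{|A|}{r}\le\binom nre^{-2c_0rt},\qquad \mathbb E|B|\le n(Kt)^re^{-2c_0rt}.$$
For large $r\ge 2M$, Markov's inequality gives $|A|\le ne^{-c_0t}$ and $|B|\le ne^{-2Mt}$ with probability at least $1-e^{-2Mt}$.

*Expansion.* For a small constant $\beta>0$, the following holds with probability $1-n^{-\omega(1)}$: for every $W$ with $|W|\le\beta n$, at most $|W|/2$ vertices have more than $\eta t/4$ neighbors in $W$. Indeed, a violation with $|W|=u$ yields $2u$ vertices spanning at least $\eta tu/16$ edges. The probability of this is at most
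$$\sum_{1\le u\le\beta n}\Big(\frac{en}{2u}\Big)^{2u}\Big(\frac{Ku}{\eta n}\Big)^{\eta tu/16}=n^{-\omega(1)}.$$

*Initial labeling.* We use [12, Theorem 2.1]. Let $\mathbf A$ be the adjacency matrix of a graph with independent edges whose largest edge probability is $d/n$. The theorem says that, with probability at least $1-n^{-r}$, deleting the edges at any set of at most $10n/d$ vertices leaves a matrix $\mathbf A'$ with $\|\mathbf A'-\mathbb E\mathbf A\|\le Kr^{3/2}(\sqrt d+\sqrt{d'})$. Here $d'$ is the new maximum degree.

Take $d=t\max Q_{ij}$ and delete the edges at vertices of degree above $2d$. These vertices lie in $A$, so the theorem applies. The matrix $\mathbf P=(p_{\sigma_u\sigma_v})$ has rank at most $C$. Hence the best rank-$C$ approximation $\hat{\mathbf P}$ of $\mathbf A'$ satisfies
$$\|\hat{\mathbf P}-\mathbf P\|_F^2\le8C\|\mathbf A'-\mathbf P\|^2=O(t).$$

All but $o(n)$ rows of $\hat{\mathbf P}$ are therefore within squared distance $t^{3/2}/n$ of the corresponding rows of $\mathbf P$. Distinct rows of $\mathbf P$ are at squared distance $\Theta(t^2/n)$. Greedily choosing $C$ balls of squared radius $4t^{3/2}/n$, centered at rows of $\hat{\mathbf P}$, recovers the partition with $o(n)$ errors. The part sizes and the block averages of $(n/t)\hat{\mathbf P}$ approximate $\rho$ and $Q$ up to renaming. Naming the parts by best fit gives a labeling that differs from some $\phi\sigma$ on a set $S_0$ of size $o(n)$.

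*Refinement.* In each of $\lceil\log_2n\rceil+1$ rounds, give every vertex the label $i$ for which $t\lambda_i$ is closest to its current profile in $\ell_\infty$. The successive error sets satisfy $S_{\ell+1}\subseteq A\cup\partial_GS_\ell$. A vertex of $\partial_GS_{\ell+1}\setminus B$ therefore has more than $\eta t/4$ neighbors in $\partial_GS_\ell$. By expansion and induction, $|\partial_GS_\ell|\le\beta n$ and
$$|\partial_GS_{\ell+1}|\le|B|+|\partial_GS_\ell|/2.$$
So $|\partial_GS_\ell|\le2|B|$ once $\ell\ge\log_2n$. The final error set $S$ satisfies $|S|\le|A|+2|B|$ and $|\partial_GS|\le2|B|$, which proves (a).

For (b), note that $U\subseteq A\cup S\cup\partial_GS$. By Markov's inequality, w.h.p. $\sum_v\deg(v)^2\le nt^3$. Then every set $W$ meets at most $(|W|nt^3)^{1/2}$ edges. Applying this twice proves (b) with $c=c_0/5$. ∎

### 5.1 Converse

Fix $\gamma>0$ with $\gamma t\le\log n$, and assume that some $\Delta_{ij}<\gamma$, since otherwise there is nothing to prove. Let $\gamma_0$ be the largest such $\Delta_{ij}$, and put
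$$\gamma_1=(\gamma_0+\gamma)/2,\qquad \alpha=\exp(-ne^{-\gamma_1t})=o(1).$$
Define $\Gamma(x,g)=\{uv\in g:\Delta_{x_ux_v}<\gamma\}$ and $\Gamma(g)=\Gamma(\tau(g),g)$. These are the edges that a release will be forced to disclose.

Let $T_g$ be the set of balanced $x$ for which each of the following is at most $ne^{-ct}$:

- the number of vertices that are irregular for $(x,g)$;
- the number of edges of $g$ meeting these vertices;
- the size of $\Gamma(x,g)\triangle\Gamma(g)$.

By Lemma 1 with $M=1$, w.h.p. $\sigma\in T_G$. Call $g$ and $g'$ *close* if $|\Gamma(g)\triangle\Gamma(g')|\le2n$. The next lemma shows that graphs which are not close have nearly disjoint posteriors.

**Lemma 2.** *If $g$ and $g'$ are not close, then*
$$\sum_{x\in T_g\cap T_{g'}}\sqrt{\mu_g(x)\mu_{g'}(x)}\le\alpha.$$

*Proof.* Let $E^*$ consist of the pairs in $g\triangle g'$ whose endpoints have degree at most $Kt$ in both graphs. Each pair in $E^*$ meets, or is joined in $g\cup g'$ to, $O(t^2)$ others. Greedy coloring thus partitions $E^*$ into $O(t^2)$ induced matchings of $g\cup g'$. Splitting these gives $O(t^3)$ induced matchings, each of size at most $n/t^2$. This partition does not depend on $x$.

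For $x\in T_g\cap T_{g'}$, the set $\Gamma(x,g)\triangle\Gamma(x,g')$ has at least $2n-o(n)$ pairs. At most $Ktne^{-ct}=o(n)$ of them have an endpoint that is irregular for $(x,g)$ or $(x,g')$. Hence one of our matchings contains at least $n/(Kt^3)$ pairs $uv$ with regular endpoints and $\Delta_{x_ux_v}<\gamma$.

Fix a matching $\mathcal M$, order its pairs, and let $z$ denote the labels of the vertices outside it. Call $uv\in\mathcal M$ *active for $z$* if both of the following hold:

- the class sizes of $z$ are within $2\eta n$ of $\rho_kn$;
- for some $i,j$ with $\Delta_{ij}<\gamma$, the $g$-profiles of $u$ and $v$, counted on $z$, are within $2\eta t$ of $t\lambda_i$ and $t\lambda_j$.

Every $x\in T_g\cap T_{g'}$ has at least $n/(Kt^3)$ active pairs in some matching.

Let $q$ and $q'$ be the laws of $(x_u,x_v)$ under $\mu_g$ and $\mu_{g'}$, given $z$ and the labels of the earlier pairs. Since $\mathcal M$ is induced, $u$ and $v$ interact with the other pairs only through the terms $\log(1-p)$. These terms total $O(|\mathcal M|t/n)=o(1)$. Summing over the later pairs therefore gives
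$$q(k,l)\propto e^{f_u(k)+f_v(l)+o(1)}\,Q_{kl}^{\mathbf 1[uv\in g]}, \tag{4}$$
where $f_u(k)$ collects $\log\rho_k$ and the interactions of $u$ with $z$. The same formula holds for $q'$, with $g'$ in place of $g$ and with its own functions $f_u,f_v$.

Suppose $uv$ is active, and let $i',j'$ attain $\Delta_{ij}$. By the computation in (2), $f_u(k)-f_u(i)=-D(i,k)t+O(\eta t)$ for all $k$, and likewise for $v$. So each of the four cells in $\{i,i'\}\times\{j,j'\}$ has $q$-probability at least $e^{-(\gamma_0+K\eta)t}$.

The functions $f_u,f_v$ cancel from the cross-ratio
$$\frac{q(i,j)\,q(i',j')}{q(i',j)\,q(i,j')}.$$
Exactly one of $g,g'$ contains $uv$. Hence the cross-ratios of $q$ and $q'$ differ by a factor $(1+o(1))\theta^{\pm1}$, where $\theta=\theta(i,i';j,j')\ne1$. In one of the four cells we must then have $|\log(q'/q)|\ge|\log\theta|/5$. Consequently
$$\sum\sqrt{qq'}=1-\tfrac12\sum\big(\sqrt q-\sqrt{q'}\big)^2\le1-e^{-(\gamma_0+K\eta)t}.$$
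This holds for all labels of the earlier pairs. For inactive pairs the sum is at most 1.

Now sum $\sqrt{\mu_g\mu_{g'}}$ over the pairs from last to first, and then over those $z$ with at least $n/(Kt^3)$ active pairs. Use $\sum_z\sqrt{\mu_g(z)\mu_{g'}(z)}\le1$, and add the results over all matchings. The total is at most
$$Kt^3\exp\Big(-\frac{n}{Kt^3}e^{-(\gamma_0+K\eta)t}\Big).$$
For small $\eta$ this is at most $\alpha$, because $ne^{-\gamma_1t}\ge1$. ∎

The analyst's posterior is a mixture of the posteriors $\mu_g$, so we need to pass from pairs of graphs to mixtures. Let $P_y$ be the law of $G^\pi$ given $Y=y$. A *ball* is the set of graphs close to a given graph, its center.

**Lemma 3.** *Let $N\ge1$. Let $\mathcal B$ be a set of graphs whose intersection with every ball has $P_y$-mass at most $\kappa$. Then*
$$\Phi:=\sum_{g\in\mathcal B}P_y(g)\sum_{x\in T_g}\min\{\mu_g(x),N\nu_y(x)\}\le N\kappa+\sqrt{N\alpha}.$$

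*Proof.* On the support of $\nu_y$, put $f_g=\mathbf 1_{T_g}\min\{\mu_g/\nu_y,N\}$. Then $f_g\le N$ and $f_g\le\sqrt{N\mu_g/\nu_y}$. By Cauchy–Schwarz,
$$\Phi^2\le\sum_{g,g'\in\mathcal B}P_y(g)P_y(g')\sum_x\nu_y(x)f_g(x)f_{g'}(x).$$
Close pairs contribute at most $N\kappa\Phi$, by the first bound applied to $f_{g'}$. The other pairs contribute at most $N\alpha$, by the second bound and Lemma 2. So $\Phi^2\le N\kappa\Phi+N\alpha$, and the claim follows. ∎

The last lemma turns an approximate list of edges into identities. The errors in the list may be adversarial.

**Lemma 4.** *W.h.p. the following holds for every $J\subseteq G$ and every graph $\hat J$. If the permutation $\hat\pi$ maximizes $|\hat\pi(G_1)\cap\hat J|$, then at most $7n+2|\hat J\triangle\pi(J)|$ edges of $J\cap G_1$ have an endpoint $v$ with $\hat\pi(v)\ne\pi(v)$.*

*Proof.* Fix a permutation $\psi$. Color the pairs $e$ with $\psi(e)\ne e$ using three colors, so that $e$ and $\psi(e)$ always have different colors. Within one color, the events $\{e\in G_1,\ \psi(e)\in G\}$ involve disjoint sets of pairs, so they are independent given $\sigma$. The expected number that occur is at most $Kt^2$. Hence $2n$ or more occur with probability at most $(Kt^2/n)^{2n}=o(1/n!)$.

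Also, $\psi$ swaps the endpoints of at most $n/2$ pairs. So w.h.p., for every $\psi$, at most $7n$ edges $e\in G_1$ with $\psi(e)\in G$ have an endpoint moved by $\psi$.

Take $\psi=\pi^{-1}\hat\pi$. Comparing $\hat\pi$ with $\pi$ gives
$$|\psi(G_1)\cap J|\ge|G_1\cap J|-2|\hat J\triangle\pi(J)|.$$
All but $7n$ of the edges counted on the left are edges of $G_1\cap J$ with both endpoints fixed by $\psi$. ∎

**Theorem 1 (Converse).** *Let $\gamma>0$ with $\gamma t\le\log n$, and let $V_\gamma=\{v:\Delta_{\sigma_v}<\gamma\}$. For every release $Y$:*

*(a) Some attack without seeds exposes $V_\gamma$ with probability at least $1-\delta(Y)-o(1)$.*

*(b) If $\mathcal L(Y)\le ne^{-\gamma t}$ and $m/(1+\mathcal L(Y))\to\infty$, some attack with $m$ seeds exposes $V_\gamma$ w.h.p. In particular, $o(n)$ seeds suffice.*

*Proof.* We first show that it is enough to find a graph $\hat g$ close to $G^\pi$. Put $J=\Gamma(\sigma,G)$ and $\hat J=\Gamma(\hat g)$. W.h.p. $\sigma^\pi\in T_{G^\pi}$, and then closeness gives $|\hat J\triangle\pi(J)|\le3n$. The degree in $J\cap G_1$ of a user of $V_\gamma$ is a sum of independent indicators with mean $\Omega(t)$. So w.h.p. all but $o(n)$ such users have degree $\Omega(t)$ there. By Lemma 4, the permutation computed from $\hat J$ errs on $o(n)+O(n/t)$ users of $V_\gamma$.

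(a) Given $Y$, let $\hat g$ be the center of a ball of largest mass $\kappa(Y)$. Then $\hat g$ is close to $G^\pi$ with probability $\mathbb E\kappa(Y)$. Apply Lemma 3 with $N=1$ and with $\mathcal B$ the set of all graphs. Since $\sum_x\min\{\mu_g,\nu_y\}=1-\|\mu_g-\nu_y\|_{TV}$, averaging over $Y$ gives
$$\mathbb E\kappa(Y)\ge1-\delta(Y)-\mathbb P[\sigma\notin T_G]-\sqrt\alpha.$$

(b) Choose $L$ with $1+\mathcal L(Y)\ll L\ll\min\{m,\,ne^{-\gamma_1t}\}$, and put $N=e^L$. Let $\Lambda=\log(\mu_{G^\pi}(\sigma^\pi)/\nu_Y(\sigma^\pi))$. Since $\mathbb Ee^{-\Lambda}\le1$, the negative part of $\Lambda$ has mean at most 1. Hence $\mathbb P[\Lambda>L]\le(\mathcal L(Y)+1)/L\to0$.

Given $Y$, greedily select $\lceil N^2\rceil$ balls, each covering as much of the remaining $P_Y$-mass as possible. The uncovered set $\mathcal B$ meets every ball in mass at most $N^{-2}$. Lemma 3 gives
$$\mathbb P[G^\pi\in\mathcal B,\ \sigma^\pi\in T_{G^\pi},\ \Lambda\le L]\le1/N+\sqrt{N\alpha}\to0.$$
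So w.h.p. one of the centers is close to $G^\pi$. The centers yield $\lceil N^2\rceil$ candidate permutations, one of which exposes $V_\gamma$.

The seeds select among the candidates. Applying Lemma 1 to $G_1$ determines a set $\hat V$ with $|\hat V\triangle V_\gamma|=o(n)$ w.h.p. By Hoeffding's inequality and a union bound, w.h.p. the seeds estimate every candidate's number of errors on $\hat V$ to within $O(n\sqrt{L/m})=o(n)$. Output the candidate with the smallest estimate. ∎

The bound in (a) is attained by publishing nothing with probability $\delta$ and $G^\pi$ otherwise. Seeds cannot be omitted from (b). A secret uniform cyclic shift of the vertices of $G^\pi$ loses at most $\log n$ nats and makes every pseudonym uniform for a seedless attacker.

### 5.2 Achievability

**Theorem 2 (Achievability).** *For every $\gamma>0$ there is a polynomial-time release with $\mathcal L(Y)=o(ne^{-\gamma t})+o(1)$ under which, w.h.p., all but $o(n)$ of the users with $\Delta_{\sigma_v}>\gamma$ are hidden.*

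*Proof.* Take $M=\gamma+1$ and compute $\tau=\tau(G)$. In this proof, "regular" refers to $(\tau,G)$. Remove every edge $uv$ whose endpoints are both regular and satisfy $\Delta_{\tau_u\tau_v}>\gamma$. Let $G^\circ$ be the remaining graph, and put
$$R=\big(\tau,\ (d_v(\tau,G))_{v\in[n]},\ G^\circ\big).$$
The release $Y$ is $R$ with its vertices renamed by $\pi$.

*Anonymity.* Given the adversary's information, $\pi$ is uniform on a coset of the group of permutations that fix $R$, $\sigma$ and every seed. By Lemma 1(b), w.h.p. all but $o(n)$ users with $\Delta_{\sigma_v}>\gamma$ are regular, isolated in $G^\circ$, and not seeds. Divide these users into $O(t^C)$ classes according to $(\sigma_v,\tau_v,d_v(\tau,G))$. Every permutation within a class belongs to the group. The classes of size below $n/t^{C+1}$ contain $O(n/t)$ users in total, and the members of all other classes are hidden.

*An approximate posterior.* Define
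$$X(x)=\sum_{uv\in G\setminus G^\circ}\big(w_{x_ux_v}-w_{x_u\tau_v}-w_{\tau_ux_v}+w_{\tau_u\tau_v}\big),\qquad F_R=F_G-X.$$
The removed edges contribute
$$\sum_{u,k}\big(d_{uk}(\tau,G)-d_{uk}(\tau,G^\circ)\big)\big(w_{x_uk}-\tfrac12w_{\tau_uk}\big)$$
to $F_R$, so $F_R$ is determined by $R$. A summand of $X$ vanishes unless $u,v\in S(x)$. In that case it equals $\log\theta(\tau_u,x_u;\tau_v,x_v)+O(t/n)$.

Suppose that $\tau$ is balanced, and define two probability measures:
$$\mu_G^*\propto e^{F_G}\ \text{ on }\mathcal X(\tau,G),\qquad \nu_R^*=e^{F_R}/Z\ \text{ on }\mathcal X(\tau,G^\circ)\supseteq\mathcal X(\tau,G).$$
Consider either measure, and let $g$ be $G$ or $G^\circ$ accordingly. Let $x$ be in its support, and let $v\in S(x)$ be regular with $v\notin\partial_gS(x)$. Resetting $x_v$ to $\tau_v$ keeps $x$ in the support. By (2), it multiplies the probability of $x$ by at least
$$e^{(D(\tau_v,x_v)-K\eta)t}. \tag{5}$$
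For $F_R$, the computation (2) is applied with the removed neighbors counted by their $\tau$-labels. In both cases the relevant profile is within $\eta t/2$ of $d_v(\tau,G)$.

Now fix a removed edge $uv$ and labels $i'\ne\tau_u$, $j'\ne\tau_v$. Resetting both endpoints is injective on $\{x_u=i',x_v=j'\}$. Under either measure, therefore,
$$\Pr[x_u=i',\ x_v=j',\ u,v\notin\partial_gS(x)]\le e^{-(D(\tau_u,i')+D(\tau_v,j')-K\eta)t}.$$

There are at most $Knt$ removed edges, and at most $Knte^{-Mt}$ of them meet $\partial_gS(x)$. Let $\gamma_2$ be the smallest $\Delta_{ij}$ exceeding $\gamma$. Treating the cases $\theta\ne1$ and $\theta=1$ separately, we find that under both measures
$$\mathbb E|X|\le\varepsilon:=Knt\big(e^{-Mt}+e^{-(\gamma_2-K\eta)t}\big)+t^2e^{-\Omega(t)}. \tag{6}$$
For small $\eta$ we have $\varepsilon=o(ne^{-\gamma t})+o(1)$.

*Information loss.* Define
$$\bar\nu_R(x)=\frac{1-1/n}{|\Sigma|}\sum_{\phi\in\Sigma}\nu_R^*(\phi x)+\frac{C^{-n}}n,$$
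and let $\bar\nu_R$ be uniform if $\tau$ is unbalanced. This construction from $R$ commutes with renaming vertices. The true posterior $\nu_Y$ minimizes expected log-loss, so
$$\mathcal L(Y)\le\mathbb E\log\frac{\mu_G(\sigma)}{\bar\nu_R(\sigma)}.$$

When $\tau$ is balanced, the images of $\mathcal X(\tau,G^\circ)$ under distinct symmetries are disjoint. Jensen's inequality and (6) then give
$$\sum_xe^{F_G(x)}\ge|\Sigma|\,Z\,\mathbb E_{\nu_R^*}e^X\ge|\Sigma|\,Ze^{-\varepsilon}.$$
Let $\mathcal E$ be the event that $\tau$ is balanced and $\phi\sigma\in\mathcal X(\tau,G)$ for some symmetry $\phi$, which is then unique. On $\mathcal E$,
$$\log\frac{\mu_G(\sigma)}{\bar\nu_R(\sigma)}\le X(\phi\sigma)+\varepsilon+O(1/n).$$

Given $G$ and $\mathcal E$, the labeling $\phi\sigma$ has law $\mu_G^*$. So $\mathcal E$ contributes at most $2\varepsilon+O(1/n)$ to the expectation. Outside $\mathcal E$ the logarithm is at most $n\log C+\log n$, and $\mathbb P[\mathcal E^c]\le e^{-Mt}$ by Lemma 1(a). This contributes $o(ne^{-\gamma t})$. ∎

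## 6 Community Recovery

Theorems 1 and 2 have the same exponent, so they determine the cost of protecting each community.

**Corollary 1.** *Let $0<\epsilon<\Delta_i$ with $(\Delta_i+\epsilon)t\le\log n$. Some release losing at most $ne^{-(\Delta_i-\epsilon)t}$ nats hides all but $o(n)$ members of community $i$ w.h.p. Under every release losing at most $ne^{-(\Delta_i+\epsilon)t}$ nats, an attack with $o(n)$ seeds exposes community $i$ w.h.p.*

*Proof.* Use Theorem 2 with $\gamma=\Delta_i-\epsilon$ and Theorem 1(b) with $\gamma=\Delta_i+\epsilon$. ∎

**Corollary 2.** *Let $t=\log n$. A single lossless polynomial-time release hides, w.h.p., all but $o(n)$ members of the communities with $\Delta_i>1$. Under every lossless release, a seedless attack exposes the communities with $\Delta_i<1$ w.h.p. For the planted partition model the threshold is (1).*

*Proof.* Use Theorems 2 and 1(a) with $\gamma=1$. ∎

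In the planted partition model, exact community recovery is possible if $s_2(\sqrt a-\sqrt b)^2>C$, and impossible if $s_2(\sqrt a-\sqrt b)^2<C$ [1]. The inequality $\log y\ge2(y-1)/(y+1)$ at $y=\sqrt{a/b}$ gives
$$2s_2(a-b)\log(a/b)\ge8s_2(\sqrt a-\sqrt b)^2.$$
Lossless anonymity therefore extends to graphs at least eight times sparser than the exact recovery threshold. It also holds at $s_1=1$, where the safe region of [6] is empty.

In asymmetric models, different communities can have different outcomes. For $C=2$ and $\det Q\ne0$, suppose that $2D(1,2)<1<D(1,2)+D(2,1)$. Then a lossless release can protect community 2 but must expose community 1. If $Q$ has rank one, every $\Delta_i$ is infinite and anonymity is free.

## 7 Synthetic Graphs

An operator may ask for less than preservation of the posterior. It may be enough to publish a graph $H$ on which every algorithm performs as it would on the real graph. This is measured by
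$$\delta^*(H)=\|\mathrm{Law}(\sigma^\pi,H)-\mathrm{Law}(\sigma^\pi,G^\pi)\|_{TV}.$$
Theorem 1 does not cover this criterion. A mechanism can sometimes reproduce a joint law without reproducing the information in the sample, as in sample amplification [2]. Here it might deliberately plant pairs of misclassified neighbors. We show that the threshold nevertheless stays the same, because such a mechanism cannot imitate the *negative* correlations across communities.

In this section we work in the planted partition model and take $M=2$. Then every $x\in\mathcal X(\tau,g)$ has $\partial_gS(x)=\emptyset$.

For a graph $g$, put $\tau=\tau(g)$ and $d_v=d_v(\tau,g)$. A vertex is *deep* if all vertices within distance two of it are regular for $(\tau,g)$. The graph $g$ is *good* if:

- at most $n^{1-c}$ vertices are not deep, and all degrees are at most $K\log n$;
- the class sizes of $\tau$ are within $2n^{1-c}$ of $n/C$;
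- for all $i,k$, the sum $\sum_{v:\tau_v=i}d_{vk}$ is within $n/\log n$ of $Q_{ik}n\log n/C^2$.

By Lemma 1(b) and Chernoff bounds, $G$ is good w.h.p. For $j\ne\tau_v$ put $\xi_v(j)=(b/a)^{d_{v\tau_v}-d_{vj}}$. For regular $v$ this is $n^{-D+O(\eta)}$. Let $\mu_g^*$ be as in the proof of Theorem 2.

**Lemma 5.** *Uniformly over good $g$, sets $W$ of at most four deep vertices, and labels $y_v\ne\tau_v$ for $v\in W$,*
$$\mu_g^*(x_W=y)=(1+o(1))\prod_{v\in W}\xi_v(y_v)\prod_{uv\in g,\ u,v\in W}\theta(\tau_u,y_u;\tau_v,y_v).$$

*Proof.* By (5), each regular vertex lies in $S(x)$ with probability at most $n^{-D/2}$. In particular, $\mu_g^*(x_W=\tau_W)=1-o(1)$. For regular vertices outside $W$, the same bound holds after conditioning on $x_W$.

Let $\mathcal O$ be the event that $S(x)\setminus W$ has at most $n/\log^2n$ elements, none of them within distance two of $W$. By a union bound and Markov's inequality, $\mathcal O$ has probability $1-o(1)$ given $x_W=y$, and also given $x_W=\tau_W$.

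On $\mathcal O$, each neighbor of $W$ has at most four neighbors in $S(x)$. So switching $x_W$ between $\tau_W$ and $y$ preserves membership in $\mathcal X(\tau,g)$. The class sizes differ from one another by $O(n/\log^2n)$, so the switch changes $\sum_{u<v}\log(1-p_{x_ux_v})$ by $o(1)$. It changes the edge terms of $F_g$ by the logarithm of the stated product, up to $o(1)$. Summing over the labels outside $W$ proves the claim. ∎

**Theorem 3.** *Consider the planted partition model.*

*(a) If $2D>1$, there is a graph-valued release $H$ with $\delta^*(H)\to0$ against which every attack with $o(n)$ seeds identifies only $o(n)$ users w.h.p.*

*(b) If $2D<1$, then for every graph-valued release $H$, some seedless attack exposes $[n]$ with probability at least $1-\delta^*(H)-o(1)$.*

*Proof.* For (a), take $Y$ from Theorem 2 with $\gamma=1$, and draw $H$ from the law of $G^\pi$ given $Y$. Utility follows from (3). Anonymity follows because an adversary holding $Y$ can simulate $H$.

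For (b), choose $\eta$ with $2D+K\eta<1$. Put $\theta_0=(b/a)^2<1$ and $e_0=s_2bn\log n/C^2$. For a good graph $h$, let $\xi'$ be its version of $\xi$, and let $V_i'$ be its set of deep vertices with label $i$. For $i\ne j$ define
$$Z_1^{ij}(x)=\sum_{v\in V_i'}\frac{\mathbf 1[x_v=j]}{\xi_v'(j)},\qquad Z_2^{ij}(x)=\sum_{\substack{uv\in h\\u\in V_i',\ v\in V_j'}}\frac{\mathbf 1[x_u=j,\ x_v=i]}{\xi_u'(j)\,\xi_v'(i)}.$$

*Concentration.* Let $g$ also be good, and draw $x\sim\mu_g^*$. Let $W_i$ consist of the vertices that are deep and have label $i$ in both graphs. For fixed $i\neq j$, put $r_u=\xi_u(j)/\xi_u'(j)$ on $W_i$ and $r_v=\xi_v(i)/\xi_v'(i)$ on $W_j$. By Lemma 5, the terms of $Z_1^{ij}$ and $Z_2^{ij}$ supported on these sets have means
$$(1+o(1))\,r_u\qquad\text{and}\qquad(1+o(1))\,r_ur_v\,\theta_0^{\mathbf 1[uv\in g]}. \tag{7}$$

Let $Z$ be any sum of such terms from one of the two statistics. Each term is at most $n^{2D+K\eta}$. Its vertices meet, or are adjacent in $g$ to, those of $O(\log^2n)$ terms. For every other pair of terms, Lemma 5 shows that the mean of the product is $1+o(1)$ times the product of the means. Hence
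$$\mathrm{Var}\,Z\le o\big((\mathbb EZ)^2\big)+Kn^{2D+K\eta}\log^2n\cdot\mathbb EZ.$$
So $Z/\mathbb EZ\to1$ in probability whenever $\mathbb EZ=\Omega(n)$.

*A test passed by the real graph.* Say that $x$ *passes for $h$* if, for all $i\ne j$,
$$Z_1^{ij}(x)\le(1+\epsilon_n)n/C,\qquad Z_2^{ij}(x)\le(\theta_0+\epsilon_n)e_0.$$
Let $\mathcal T$ consist of the pairs $(x,h)$ with $h$ good such that, for some symmetry $\phi$, the labeling $\phi x$ passes for $h$ and differs from $\tau(h)$ in at most $n^{1-c}$ places. Apply the concentration bound with $h=g$, where every $r_v=1$. Together with Lemma 1, it shows that $(\sigma,G)\in\mathcal T$ w.h.p. if $\epsilon_n\to0$ slowly enough. Therefore
$$\mathbb P[(\sigma^\pi,H)\in\mathcal T]\ge1-\delta^*(H)-o(1). \tag{8}$$

*Passing forces common edges.* Let $\mathrm{Cut}(g)$ be the set of edges of $g$ between different classes of $\tau(g)$. Call good graphs $g,h$ *aligned* if the classes of $\tau(h)$ can be renamed so that it differs from $\tau(g)$ in at most $2n^{1-c}$ places. This renaming is unique, and we apply it. Consider a sequence of aligned pairs for which $x\sim\mu_g^*$ passes for $h$ with probability bounded away from zero. We claim that
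$$|\mathrm{Cut}(g)\triangle\mathrm{Cut}(h)|=o(n\log n). \tag{9}$$

The quantity $\log r_u$ is linear in the two profiles of $u$. Goodness and alignment thus give $\sum_{u\in W_i}\log r_u=o(n)$. By Jensen's inequality, $\sum_{u\in W_i}r_u\ge(1-o(1))n/C$. The part of $Z_1^{ij}$ supported on $W_i$ is therefore concentrated, and passing forces $\sum_{u\in W_i}r_u\le(1+o(1))n/C$. It follows that
$$\sum_{u\in W_i}(r_u-1-\log r_u)=o(n).$$
The summands are nonnegative, and they are small only when $r_u$ is near 1. So $r_u=1+o(1)$ on all but $o(n)$ vertices of $W_i$. The same holds on $W_j$, by using $Z_1^{ji}$.

Discard these exceptional vertices. Since degrees are $O(\log n)$, there remain $(1+o(1))e_0$ edges of $h$ between $W_i$ and $W_j$. By (7), each contributes mean $\theta_0+o(1)$ to $Z_2^{ij}$ if it lies in $g$, and mean $1+o(1)$ otherwise. Their sum is concentrated and $\theta_0<1$. Passing therefore forces all but $o(e_0)$ of them to lie in $g$. Both graphs have $(1+o(1))e_0$ edges between classes $i$ and $j$, which proves (9).

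*The attack.* W.h.p. $G^\pi$ is good, and for some $\phi$ the labeling $\phi\sigma^\pi$ lies in $\mathcal X(\tau(G^\pi),G^\pi)$ and differs from $\tau(G^\pi)$ in at most $n^{1-c}$ places. If also $(\sigma^\pi,H)\in\mathcal T$, then $G^\pi$ and $H$ are aligned and $\phi\sigma^\pi$ passes for $H$. By the Markov property, given $(G^\pi,H)=(g,h)$, this event has probability at most $\mu_g^*(x\text{ passes for }h)$. The claim therefore implies, for every fixed $\epsilon>0$,
$$\mathbb P\big[(\sigma^\pi,H)\in\mathcal T,\ |\mathrm{Cut}(G^\pi)\triangle\mathrm{Cut}(H)|>\epsilon n\log n\big]\to0.$$

Let $J$ be the set of edges of $G$ between different true communities, and let $\epsilon\to0$ slowly. By (8) and Lemma 1(b), with probability at least $1-\delta^*(H)-o(1)$ we have $|\mathrm{Cut}(H)\triangle\pi(J)|=o(n\log n)$. W.h.p. all but $o(n)$ users have degree $\Omega(\log n)$ in $J\cap G_1$. Lemma 4 with $\hat J=\mathrm{Cut}(H)$ completes the proof. ∎

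## 8 Conclusion

We determined, to first order in the exponent, how much community information a release must sacrifice to keep almost all members of a community anonymous. At logarithmic degree the answer is a sharp threshold. Above it, anonymity is asymptotically free, even against an adversary who knows the entire network. Below it, every release that preserves the posterior can be deanonymized, and in the planted partition model so can every faithful synthetic graph.

The results have several limits. They do not cover bounded average degree or the boundary case $\Delta_i=\gamma$. The attacks are information theoretic, and we do not claim that the synthetic graph of Theorem 3(a) can be sampled efficiently. Our mechanism also leaves $o(n)$ users unprotected, including those with atypical profiles and their neighbors. The best guarantee that a lossless release can offer to every single user remains open.
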